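# A Short Convergence Proof for the Infeasible Interior Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita, Kanzow, Morimoto and Fukushima introduced an infeasible interior proximal method for minimizing a closed proper convex function over a polyhedron. We give a short proof of their global convergence theorem: the objective values tend to the optimal value, and the iterates converge to a solution if there is one and tend to infinity in norm otherwise. As in their work, we assume that some feasible point has a finite objective value, that the constraint matrix has full row rank, and that projecting the iterates onto the feasible set changes the objective by summable amounts. The proof rests on one inequality, obtained by completing a square, together with Hoffman's error bound. It shows that their assumption of a finite optimal value can be omitted, and that only the increases of the objective under projection need to be summable.

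## 1 Introduction

Given a closed proper convex function $f:\Re^p\to(-\infty,+\infty]$, a $p\times m$ matrix $A$ and a vector $b\in\Re^m$, we study the problem

$$(P)\qquad \min\{f(x)\mid x\in C\},\qquad C:=\{x\in\Re^p\mid A^Tx\le b\}.$$

Its optimal value is denoted by $f_*$, and its possibly empty solution set by $X_*$.

The proximal method of Martinet [6] and Rockafellar [9] repeatedly minimizes the objective plus a multiple of the squared distance to the last iterate. Interior versions use a distance-like function that also acts as a barrier. Auslender and Haddou [1] developed such a method for $(P)$. Auslender, Teboulle and Ben-Tiba [2, 3] then introduced the functions

$$d_\varphi(u,v)=\sum_{i=1}^m v_i^2\,\varphi(u_i/v_i),$$

applied to the slack vectors $b-A^Tx$. These methods need a starting point in the interior of $C$.

Yamashita, Kanzow, Morimoto and Fukushima [10] removed this requirement by relaxing the constraints at iteration $k$ to $A^Tx\le b+\delta^k$, where $\delta^k\to0$. Their main result [10, Theorems 4.1 and 4.2] holds under four assumptions, recalled below as (A1)–(A4). It states that $f(x^k)\to f_*$, that $\{x^k\}$ converges to a solution if $X_*\neq\emptyset$, and that $\|x^k\|\to\infty$ if $X_*=\emptyset$. Burachik, Lopes and da Silva [4] later studied an infeasible method of this kind for variational inequalities with maximal monotone operators.

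Much of the analysis in [10] is caused by one error term. The basic estimate there contains the product $\|\delta^{k-1}\|\,\|y^k-y^{k-1}\|$, where $y^k$ is the relaxed slack vector. Proving that these products are summable takes a lower bound on a squared distance, a second descent inequality, and an argument by contradiction with subsequences [10, Lemmas 4.3(ii), 4.4(ii) and 4.5]. A lemma on weighted averages is then used to identify the optimal value.

The proof below needs none of these steps. The kernel $\varphi$ supplies a negative multiple of $\|y^k-y^{k-1}\|^2$, which is discarded in [10, Lemma 4.1]. We keep it and complete the square, so that the relaxation contributes only a constant times $\|\delta^k\|^2$. This error is summable from the outset. The resulting inequality is used three times:

- At the projection of the previous iterate, it shows that $f(x^k)$ has a limit.
- At a fixed feasible point, it identifies that limit.
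- At a solution, it gives convergence of the iterates.

Several ingredients come from earlier work. The kernel estimate, including its negative square, goes back to [2, 3]. As far as we recall, that square is also exploited in [4], and we claim no priority for retaining it. Testing at the projection of the previous iterate, and controlling that projection by Hoffman's bound [5], are ideas of [10]. The final step is the familiar argument of Opial [7] with summable errors. Our contribution is the reduction of the whole theorem, including the case $X_*=\emptyset$, to a single inequality. No result of [10] is used in the proof.

Section 2 collects the background and Section 3 recalls the method. The convergence proof is in Section 4, and Section 5 contains closing comments.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\Pi_C$ for the Euclidean projection onto $C$, and $[u]_+$ for the componentwise positive part of $u$. The nonnegative and positive orthants are $\Re^m_+$ and $\Re^m_{++}$.

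## 2 Preliminaries

We work with the same kernels as [10].

**Definition 2.1** *The class $\Phi$ consists of the closed proper convex functions $\varphi:\Re\to(-\infty,+\infty]$ with the following properties. The interior of $\operatorname{dom}\varphi$ is $(0,\infty)$, and $\varphi$ is twice continuously differentiable there and strictly convex on its domain. Moreover, $\varphi'(\tau)\to-\infty$ as $\tau\downarrow0$, $\varphi(1)=\varphi'(1)=0$, and $\theta:=\varphi''(1)>0$. Finally, for some $\nu\in(\theta/2,\theta)$,*

$$(1-1/\tau)\bigl(\theta+\nu(\tau-1)\bigr)\le\varphi'(\tau)\le\theta(\tau-1)\qquad\forall\tau>0. \tag{1}$$

An example is the logarithmic-quadratic kernel $\varphi(\tau)=\tau-1-\log\tau+\frac\nu2(\tau-1)^2$ with $\nu>1$. The convergence proof uses only (1) and the inequalities $2\nu>\theta>0$.

We need two classical facts. The first is a standard observation on sequences; see, for example, [8, Chapter 2].

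**Lemma 2.1** *Suppose that real numbers $v_k$ satisfy $v_k\le v_{k-1}+s_k$ for all large $k$, where $s_k\ge0$ and $\sum_k s_k<\infty$. Then $\{v_k\}$ has a limit in $[-\infty,+\infty)$.*

**Proof.** The sequence $v_k+\sum_{j>k}s_j$ is eventually nonincreasing, and $\sum_{j>k}s_j\to0$. □

The second is the only result that we quote without proof.

**Lemma 2.2 (Hoffman [5])** *If $C\neq\emptyset$, there is $\alpha>0$ such that*

$$\|x-\Pi_C(x)\|\le\alpha\,\|[A^Tx-b]_+\|\qquad\forall x\in\Re^p.$$

## 3 Algorithm

Iteration $k$ of the method in [10] approximately minimizes $f(x)+\lambda_k^{-1}d_\varphi(y,y^{k-1})$ subject to $y=b-A^Tx+\delta^k$. The accuracy is measured by the $\epsilon$-subdifferential

$$\partial_\epsilon f(x):=\{g\in\Re^p\mid f(z)\ge f(x)+\langle g,z-x\rangle-\epsilon\ \ \forall z\in\Re^p\}.$$

**Algorithm**

**Step 1.** Fix $\varphi\in\Phi$, numbers $0<\lambda_{\min}\le\lambda_{\max}$ and $\rho\in(0,1)$, and a summable positive sequence $\{\beta_k\}$. Take $x^0\in\Re^p$ and $y^0\in\Re^m_{++}$ for which $\delta^0:=y^0-(b-A^Tx^0)$ lies in $\Re^m_{++}$.

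**Step 2.** For $k=1,2,\dots$, select $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, $\epsilon_k\in[0,\beta_{k+1}/\lambda_k]$ and $\eta_k\in(0,\rho]$, and put $\delta^k:=\eta_k\delta^{k-1}$. Compute $x^k,g^k\in\Re^p$ and $y^k\in\Re^m_{++}$ satisfying

$$g^k\in\partial_{\epsilon_k}f(x^k), \tag{2}$$

$$\lambda_kg^k=Aw^k,\qquad\text{where } w_i^k:=y_i^{k-1}\varphi'(y_i^k/y_i^{k-1}), \tag{3}$$

$$y^k=b-A^Tx^k+\delta^k. \tag{4}$$

Note that (4) also holds for $k=0$, and that (2) makes $f(x^k)$ finite for $k\ge1$. The parameter rules enter the proof only through their consequences

$$0<\lambda_{\min}\le\lambda_k\le\lambda_{\max},\qquad \epsilon_k\ge0,\quad \sum_k\epsilon_k<\infty,\qquad \delta^k\in\Re^m_+,\quad \sum_k\|\delta^k\|^2<\infty. \tag{5}$$

The first two assumptions of [10] concern the problem data.

**(A1)** $\operatorname{dom}f\cap C\neq\emptyset$.

**(A2)** $\operatorname{rank}A=p$.

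Under these assumptions Step 2 can always be carried out [10, Theorem 3.1]. That fact is separate from the convergence theorem, which concerns a given infinite sequence of iterates, and we do not use it.

## 4 Global Convergence

Throughout this section, $\varphi\in\Phi$ and $\{(x^k,y^k)\}\subset\Re^p\times\Re^m_{++}$ is any infinite sequence satisfying (2) and (3) for $k\ge1$ and (4) for $k\ge0$, with parameters obeying (5). Every infinite run of the algorithm is such a sequence. Define

$$D_k(x):=\|b-A^Tx-y^k\|^2=\|A^T(x^k-x)-\delta^k\|^2, \tag{6}$$

where the second equality is (4). Also put

$$\kappa:=\frac{\theta}{2\nu-\theta}>0,\qquad r_k:=\frac{2\lambda_{\max}}{\theta}\,\epsilon_k+\kappa\|\delta^k\|^2 .$$

By (5), the numbers $r_k$ are nonnegative and summable.

**Lemma 4.1** *For every $x\in C\cap\operatorname{dom}f$ and every $k\ge1$,*

$$\frac{2\lambda_k}{\theta}\bigl(f(x^k)-f(x)\bigr)\le D_{k-1}(x)-D_k(x)+r_k. \tag{7}$$

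**Proof.** By (2), (3) and (4),

$$\lambda_k\bigl(f(x^k)-f(x)-\epsilon_k\bigr)\le\langle w^k,A^T(x^k-x)\rangle=\langle w^k,\;b-A^Tx+\delta^k-y^k\rangle. \tag{8}$$

Fix a coordinate $i$ and write $s=y_i^{k-1}$, $t=y_i^k$, $c=(b-A^Tx)_i$, $\delta=\delta_i^k$ and $w=w_i^k=s\varphi'(t/s)$. Take $\tau=t/s$ in (1), and multiply the right inequality by $s$ and the left one by $st$. This gives

$$w\le\theta(t-s),\qquad tw\ge\theta s(t-s)+\nu(t-s)^2 .$$

Since $c+\delta\ge0$, it follows that

$$\begin{aligned}
\frac2\theta\,(c+\delta-t)\,w
&\le 2(c+\delta-s)(t-s)-\frac{2\nu}{\theta}(t-s)^2\\
&=(c-s)^2-(c-t)^2+2\delta(t-s)-\frac1\kappa(t-s)^2\\
&\le(c-s)^2-(c-t)^2+\kappa\delta^2 .
\end{aligned}$$

The last step is $(t-s-\kappa\delta)^2\ge0$. Summing over $i$ and combining with (8) yields (7). □

Write $z^k:=\Pi_C(x^k)$. The remaining assumptions of [10] are the following.

**(A3)** $\sum_{k}|f(x^k)-f(z^k)|<\infty$.

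**(A4)** $f_*>-\infty$.

We do not need (A4), and we need only the following one-sided consequence of (A3).

**(A3′)** There are numbers $e_k\ge0$ with $\sum_ke_k<\infty$ such that $f(z^k)\le f(x^k)+e_k$ for all $k\ge1$.

Under (A3′) we have $z^k\in C\cap\operatorname{dom}f$ and

$$f(x^k)\ge f_*-e_k\qquad\forall k\ge1. \tag{9}$$

The next two theorems therefore contain Theorems 4.1 and 4.2 of [10].

**Theorem 4.1** *If (A1) and (A3′) hold, then $f(x^k)\to f_*$. The value $f_*=-\infty$ is allowed.*

**Proof.** We first show that the limit exists. By (4), $A^Tx^k-b\le\delta^k$, so Lemma 2.2 gives $\|x^k-z^k\|\le\alpha\|\delta^k\|$. Hence, by (6),

$$D_k(z^k)\le(\alpha\|A\|+1)^2\|\delta^k\|^2,$$

and $\sum_kD_k(z^k)<\infty$. For $k\ge2$, take $x=z^{k-1}$ in (7), drop the term $-D_k(z^{k-1})$, and use (A3′). We obtain

$$f(x^k)\le f(x^{k-1})+e_{k-1}+\frac{\theta}{2\lambda_{\min}}\bigl(D_{k-1}(z^{k-1})+r_k\bigr).$$

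By Lemma 2.1, $f(x^k)$ has a limit $\ell\in[-\infty,+\infty)$, and (9) shows that $\ell\ge f_*$.

Suppose that $\ell>f_*$, and choose $x\in C$ with $f(x)<\ell$. The left side of (7) is then eventually larger than a positive constant, while $r_k\to0$. So there is $\gamma>0$ with $D_k(x)\le D_{k-1}(x)-\gamma$ for all large $k$. This is impossible because $D_k(x)\ge0$. Thus $\ell=f_*$. □

**Theorem 4.2** *Let (A1), (A2) and (A3′) hold.*

(i) *If $(P)$ has no solution, then $\|x^k\|\to\infty$.*

(ii) *If $(P)$ has a solution, then $\{x^k\}$ converges to a point of $X_*$.*

**Proof.** Every accumulation point $\bar x$ of $\{x^k\}$ belongs to $X_*$. Indeed, $A^Tx^k\le b+\delta^k$ and $\delta^k\to0$ give $\bar x\in C$, while Theorem 4.1 and the lower semicontinuity of $f$ give $f(\bar x)\le f_*$. If $X_*=\emptyset$, there is consequently no accumulation point, which proves (i).

For any $x\in X_*$, inequalities (7) and (9) give

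$$D_k(x)\le D_{k-1}(x)+\frac{2\lambda_{\max}}{\theta}\,e_k+r_k .$$

By Lemma 2.1, the nonnegative sequence $\{D_k(x)\}$ converges. By (A2) and (6), there is a constant $\sigma>0$ such that

$$\|x^k-x\|\le\sigma\|A^T(x^k-x)\|\le\sigma\bigl(\sqrt{D_k(x)}+\|\delta^k\|\bigr). \tag{10}$$

If $X_*\ne\emptyset$, then $\{x^k\}$ is therefore bounded and has an accumulation point $\bar x\in X_*$. By (6), the convergent sequence $\{D_k(\bar x)\}$ has a subsequence tending to zero, so its limit is zero. Now (10) with $x=\bar x$ gives $x^k\to\bar x$. □

Two comments on (A3′) are in order. First, it suffices that its inequality hold for all large $k$, since deleting finitely many initial iterates preserves (2)–(5). Second, as observed in [10] for (A3), the condition is automatic when $f$ is Lipschitz continuous on $\Re^p$ and $\sum_k\|\delta^k\|<\infty$. This follows from $\|x^k-z^k\|\le\alpha\|\delta^k\|$, and it covers the algorithm of Section 3 applied to a feasible linear program.

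## 5 Conclusion

The global convergence theorem of [10] follows from the single inequality (7), with no estimate of the steps $y^k-y^{k-1}$ and no averaging of objective values. The same proof gives the theorem under (A1), (A2) and (A3′), without a finite optimal value. It also applies to any iterates satisfying (2)–(5), so the perturbations may be nonnegative and square-summable instead of geometrically decreasing.

Condition (A3′) remains an assumption on the generated sequence. We have not addressed the rate of convergence or the numerical solution of the subproblems.
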